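# Estimating Gaussian Models from an Unknown Clean Window using Trimming and Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that data follow a Gaussian density inside some region and are distorted outside it, either by arbitrary outliers or by arbitrary loss of samples. If the region is given, one can discard the remaining data and fit a truncated model. We show that the region need not be given. We construct a polynomial-time estimator whose total variation error is at most a dimension-free constant times the distorted mass *inside the best region*, plus $\sqrt{\mathrm{poly}(d)/n}$. The best region is taken among semialgebraic sets of bounded complexity that hold a strict majority of the data and a constant share of the Gaussian. In particular, the parametric rate is attainable when a constant fraction of the data is corrupted. If the region holds more than a $1/(m+1)$ fraction of the data, we return $m$ candidates, one of which is accurate. These thresholds are sharp. If outliers and losses may both occur, no efficient statistical query algorithm has such a guarantee.

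## 1. Introduction

Many data sets can be trusted in only part of the sample space. A sky survey records every object in some range of brightness and colour, and misses others at an unknown rate. A collection of images may be clean in one part of feature space and mixed with unrelated images elsewhere. We call the trustworthy part a *window*.

Given a window, we can discard everything outside it and fit a truncated model. Liu, Kanamori and Williams (2022) develop truncated score matching for such models. They propose to let an outlier detector trim too much and then to undo the resulting bias, and they support this proposal with experiments. Their last open question asks whether the distribution of a class can likewise be recovered from data selected by a classifier.

Both uses assume that a clean region has been found, and in high dimension this is the hard part. Outliers that bias an estimate can each look typical. They are recognized only by comparison with the density that we are trying to estimate.

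Existing high-dimensional theory treats two other situations. Robust estimators allow arbitrary outliers, but their error bounds grow with the total outlier mass. Estimators for unknown truncation are consistent, but they require the data to be exactly a Gaussian restricted to a well-behaved set.

In this paper, we show that the *existence* of a window is enough. For an unknown Gaussian $N^*$ on $\mathbb R^d$, our estimator runs in polynomial time and satisfies

$$
d_{\rm TV}(\widehat N,N^*)\ \lesssim\ \inf_{V}\big\{\text{distorted mass inside }V\big\}+\sqrt{\mathrm{poly}(d)/n}.
$$

The windows $V$ include halfspaces, ellipsoids, polytopes with boundedly many facets, and decision regions of polynomial kernels of bounded degree. Outside $V$, the distortion only needs to have one sign. Thus the bias is governed by the outliers that the best detector would miss, although no detector is supplied. We know of no earlier algorithm that attains error $\delta$ in time $\mathrm{poly}(d/\delta)$ in this setting, even for a perfectly clean halfspace.

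The estimator alternates two steps. It learns a trimming weight from an objective resembling a support vector machine, and it then corrects the current Gaussian using the trimmed data. Each round halves the error using polynomials whose degree does not depend on the target accuracy.

## 2. Problem Formulation

A *scaled Gaussian* is a measure $p=wN$, where $w>0$ and $N$ is a nondegenerate Gaussian distribution on $\mathbb R^d$. We identify it with its density. We observe $n$ independent samples from a probability distribution

$$
P=p^*+\varsigma Q,\qquad p^*=w^*N^*, \tag{1}
$$

where $\varsigma\in\{+1,-1\}$ and $Q$ is a finite nonnegative measure.

**Definition 1.** Let $\mathcal S_k$ consist of the unions of at most $k$ sets, each an intersection of at most $k$ sets $\{u>0\}$ with $u$ a polynomial of degree at most $k$. A set $V\in\mathcal S_k$ is an *$(m,\alpha)$-window* if

$$
P(V)\ge \frac1{m+1}+\alpha\qquad\text{and}\qquad N^*(V)\ge\alpha .
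$$

**The task** is to estimate $N^*$ given $\varsigma,k,m$ and $\alpha$. The quantities $w^*$, $Q$ and $V$ are unknown.

**The difficulty** is that $Q$ may have constant total mass, while the error should depend only on $Q(V)$.

**Example 1 (outliers).** Let $P=(1-\lambda)N^*+\lambda O$ for any distribution $O$. Then $\varsigma=+1$, and $Q(V)=\lambda O(V)$ is the outlier mass that the detector $V$ accepts.

**Example 2 (lost samples).** Let a Gaussian point $x$ be recorded with an unknown probability $r(x)$. Then $\varsigma=-1$, $w^*=1/\int r\,dN^*$ and $Q=(1-r)p^*$. We have $Q(V)=0$ whenever $r=1$ on $V$. This includes truncation to any measurable set that contains a window.

**Example 3 (classes).** Let one class in an unlabelled mixture be Gaussian and the others be arbitrary. Then $Q(V)$ is the false positive mass of the classifier $V$. Taking $m>1$ allows the Gaussian class to be a minority.

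**Notation.** We write $\gamma$ for the standard Gaussian, $\|\cdot\|_q$ for the norm of $L^q(\gamma)$, and $\|\cdot\|_N$ for the norm of $L^2(N)$. The polynomials of degree at most $D$ form a subspace $\mathcal P_D\subset L^2(\gamma)$, with orthogonal projection $\Pi_D$. "Quadratic" means degree at most two. The error of a scaled Gaussian is

$$
\ell(p)=\|\log(p/p^*)\|_{N^*}.
$$

For $\tau\in(0,1)$, put $\rho=\sqrt{1-\tau^2}$ and $T_\tau f(x)=\mathbb E f(\rho x+\tau Z)$, where $Z\sim\gamma$. This operator multiplies the Hermite component of degree $j$ by $\rho^j$. A *$\tau$-pair* is the exchangeable pair $(X,\rho X+\tau Z)$, with $X,Z$ independent standard Gaussians. The expression $\mathrm{poly}(x)$ means $Cx^C$ for an absolute constant $C$.

## 3. Truncated Score Matching and Related Estimators

Suppose that $Q(V)=0$, and let $g$ be a bounded Lipschitz weight that vanishes outside $V$. Integration by parts gives

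$$
\int_V\big(g\,\nabla\log N^*+\nabla g\big)\,dP=0 .
$$

Liu et al. (2022) build their estimator on identities of this type, with $g$ the distance to $\partial V$. Williams and Liu (2023) need only points sampled from $\partial V$. Daskalakis et al. (2018) use the likelihood and a membership oracle. Fitting a truncated Gaussian to a central region believed to be clean also appears in Efron (2007) and Cuesta-Albertos et al. (2008).

For an unknown truncation set of bounded Gaussian surface area, Kontonis et al. (2019) and Lee et al. (2024) attain error $\delta$ in time $d^{\mathrm{poly}(1/\delta)}$. The closest work to ours is by Vári-Kakas and Wiedmer (2026). They attain time $d^{O(k)}/\delta^2$ for truncation to a set of constant mass whose entire boundary lies in a hypersurface of degree $k$. Their weights are polynomials that vanish on the boundary. In that special case their exponent is better than ours.

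Without a window, outlier mass $\lambda$ forces worst-case error of order $\lambda$. Diakonikolas et al. (2018) attain this error, in time quasi-polynomial in $1/\lambda$ when the covariance is unknown. Unstructured loss of a constant fraction of samples requires a sample size exponential in $1/\delta^2$ (Verchand et al., 2026).

Model (1) raises two further problems:

1. The weight must vanish wherever $Q$ has mass, which may be an open set. No nonzero polynomial does so.
2. An estimate with error $\delta$ reveals $Q$ only to precision $\delta$. Trimming therefore leaves a bias as large as the error that we wish to correct.

Sections 4 and 5 address these problems in turn.

## 4. A Tractable Objective for Learning the Weight Function

Let $p=wN$ satisfy $\ell(p)\le\delta\le c_0/2$, where $c_0$ is the absolute constant of Lemma A.1. Since $\mathcal S_k$ is affine invariant, we may choose coordinates in which $N=\gamma$. Write $p^*=p\,e^{\delta\Delta}$. The rescaled residual is

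$$
\sigma_{p,\delta}=\frac{\varsigma(P-p)}{4w\delta}=h\gamma+\nu,\qquad
h=\frac{\varsigma(e^{\delta\Delta}-1)}{4\delta},\qquad \nu=\frac{Q}{4w\delta}. \tag{2}
$$

Lemma A.1(b) gives $\|\Delta\|_2\le2$ and $\|h\|_2\le1$. We therefore study finite signed measures of the form

$$
\sigma=h\gamma+\nu,\qquad \|h\|_2\le1,\qquad \nu\ge0, \tag{3}
$$

where $\nu$ may be very large outside $V$.

We first approximate windows from below.

**Lemma 1.** *For $V\in\mathcal S_k$ and $\zeta\in(0,1)$, there is a polynomial $s$ of degree at most $\mathrm{poly}(k/\zeta)$ with $s\le \mathbf 1_V$ everywhere and $\|\mathbf 1_V-s\|_2\le\zeta$.*

One-sided approximation is a familiar tool in reliable learning (Kanade and Thaler, 2014). Near-optimal sandwiching degrees for a single polynomial inequality appear in arXiv:2612.47788. Appendix B gives a short proof of the $L^2$ version that we need.

The next lemma says that a function sharing its low moments with a nonnegative measure inherits the holes of that measure, after smoothing.

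**Lemma 2.** *For $k\ge1$ and $\eta\in(0,1)$, there are $\tau\in(0,\eta]$ and $D\ge1$, with $1/\tau,D\le\mathrm{poly}(k/\eta)$ and $\rho^D\le\eta$, such that the following holds for every $V\in\mathcal S_k$. First, $\|\mathbf 1_V-T_\tau\mathbf 1_V\|_2\le\eta$. Second, if $\nu\ge0$ and $f\in L^2(\gamma)$ satisfy $\int\phi\,d\nu=\int\phi f\,d\gamma$ for all $\phi\in\mathcal P_D$, then*

$$
\max\Big\{\int_Vf\,d\gamma,\ \int_V|T_\tau f|\,d\gamma\Big\}\le\nu(V)+\eta\|f\|_2 .
$$

The proof is in Appendix C.

We now define the objective. Let $a(z)=\min\{1,\max\{0,z\}\}$ and $A(z)=\int_0^za$, so that $A$ is a smoothed hinge. For $K\ge8$, put $\chi(x)=\mathbf 1\{|x|^2\le Kd\}$ and

$$
J(s)=\int\chi A(s)\,d\sigma+K\int\chi A(1-s)\,d\gamma+\frac{\|s\|_2^2}{2K},\qquad s\in\mathcal P_D . \tag{4}
$$

The associated weight is $g=\chi\,a(s)$. Because $\sigma$ is signed, $J$ need not be convex. A crude stationary point nevertheless suffices.

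**Proposition 1.** *Let $\eta\le1/(2K)$ and take $D$ from Lemma 2. Assume (3), with $\nu(V)\le1$ for some $V\in\mathcal S_k$. If*

$$
J(s)\le J(0)\qquad\text{and}\qquad\|\nabla J(s)\|_2\le5/4, \tag{5}
$$

*then there is an $f$ with $\|f\|_2\le2K$ such that $\int\phi g\,d\nu=\int\phi f\,d\gamma$ for all $\phi\in\mathcal P_D$. Moreover,*

$$
\int g\,d\nu\le2K,\qquad \int_V(1-g)\,d\gamma\le\frac8K .
$$

*Proof.* Since $0\le A(z)\le|z|$ and $\nu\ge0$,

$$
\frac K2\ge J(0)\ge J(s)\ge-\|s\|_2+\frac{\|s\|_2^2}{2K}. \tag{6}
$$

Hence $\|s\|_2\le(1+\sqrt2)K$. Using $a(1-z)=1-a(z)$, we obtain

$$
\langle\nabla J(s),\phi\rangle=\int\phi g\,d\sigma-K\int\phi(\chi-g)\,d\gamma+\frac{\langle s,\phi\rangle}K . \tag{7}
$$

The moment identity therefore holds with

$$
f=K(\chi-g)+r,\qquad r=\nabla J(s)-s/K-gh .
$$

Here $\|r\|_2\le5$, so $\|f\|_2\le2K$. Taking $\phi=1$ bounds $\int g\,d\nu$.

Lemma 2, applied to $g\nu$, gives $\int_Vf\,d\gamma\le1+2K\eta\le2$. Thus $K\int_V(\chi-g)\,d\gamma\le7$. Finally, $\int(1-\chi)\,d\gamma\le1/K$ by Markov's inequality. ∎

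In the setting of (2), the weight keeps almost all of the window and lets through at most $8Kw\delta$ of the mass of $Q$. Replacing $g\nu$ by $f$ is in the spirit of dense model theorems (Reingold et al., 2008).

## 5. Compensating for the Trimming

We apply the weight to both the data and the current model, forming $g\sigma$. The remaining distortion $g\nu$ can still exceed the signal $h$. However, Lemma 2 shows that its smoothed low-degree part is small on $V$. Consequently, the smoothed low-degree part of $g\sigma$ approximates $h$ on $V$.

We do not know $V$, but a random point lies well inside it with constant probability. At such a point we can read off the Hessian of the log-density correction $\Delta$. Two more points give its linear and constant terms.

To state the result, call a bounded function *$D$-simple* if it equals a polynomial of degree at most $2D$ on each sign cell of some seven polynomials of degree at most $2D$. An *oracle of tolerance $\xi$* returns $\int\phi\,d\sigma$ and $\int\phi\,d\gamma$ to within $\xi\|\phi\|_\infty$ for such $\phi$. Let $M\ge1$ be a known bound on $|\sigma|(\mathbb R^d)$.

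**Proposition 2.** *For $k\ge1$, $B\ge2$ and $\beta\in(0,1)$, there are $\kappa\ge1/\mathrm{poly}(kB/\beta)$ and a randomized algorithm with the following property. It is given a closed interval $I\subset[-B,B]$ and a $C^1$ function $\Lambda:I\to[-B,B]$ with $1/B\le|\Lambda'|\le B$. Assume (3), and suppose that some $V\in\mathcal S_k$ and some quadratic $\Delta$ satisfy*

$$
\gamma(V)\ge\frac1B,\quad \|\Delta\|_2\le B,\quad \Delta(V)\subset I,\quad
\nu(V)+\int_V|h-\Lambda(\Delta)|\,d\gamma\le\kappa . \tag{8}
$$

*Then, with probability at least $(10B)^{-3}$, it returns a quadratic $\widehat\Delta$ with $\|\widehat\Delta-\Delta\|_2\le\beta$. It uses $M(2d)^{\mathrm{poly}(kB/\beta)}$ operations and oracle calls, with $D\le\mathrm{poly}(kB/\beta)$ and tolerance $(2d)^{-\mathrm{poly}(kB/\beta)}$.*

The proof is in Appendix D. We will only need $\beta$ to be a constant.

## 6. Finite Sample Guarantee and Optimality

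### 6.1 Non-Asymptotic Error Bound

Repeating Proposition 2 produces a list of candidates. The following step keeps the list short. It uses pairwise comparisons of Scheffé type (Devroye and Lugosi, 2001), restricted by the learned weights.

**Proposition 3.** *There are $c_1>0$ and $C_1\ge1$, depending only on $(m,\alpha)$, with the following property. For $\delta\le c_1$, a procedure reduces any finite list of scaled Gaussians to a sublist of size at most $m$. If some $(m,\alpha)$-window has $Q(V)\le c_1\delta$ and some input has $\ell(p)\le\delta$, then some output has $\ell(p')\le C_1\delta$.*

*The procedure solves (5) once per candidate, with $K$ and $\eta$ depending only on $\alpha$. It also estimates a constant number of integrals of simple functions per pair of candidates, each to accuracy $\delta$.*

The proof is in Appendix E. Alternating Propositions 2 and 3 gives our main results. In both, $\alpha\in(0,1/2)$ and $c$ is an absolute constant.

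**Theorem 1.** *For every $k$ and $\alpha$, there are $L\le C_\alpha k^c$ and an algorithm with the following property. Given $n\ge(2d)^L$ samples from (1), it runs in time polynomial in $n$. With probability at least $1-\alpha$, it returns a Gaussian $\widehat N$ such that*

$$
d_{\rm TV}(\widehat N,N^*)\le L\inf_VQ(V)+\sqrt{\frac{(2d)^L}{n}},
$$

*where the infimum is over all $(1,\alpha)$-windows in $\mathcal S_k$. The algorithm does not need the value of the infimum.*

**Theorem 2.** *For every $k,m$ and $\alpha$, there are $L\le C_{m,\alpha}k^c$ and an algorithm with the following property. It is given $n\ge(2d)^L$ samples from (1) and a number $\varepsilon\ge0$ such that some $(m,\alpha)$-window in $\mathcal S_k$ has $Q(V)\le\varepsilon$. In time polynomial in $n$, it returns at most $m$ Gaussians. With probability at least $1-\alpha$, one of them is within total variation distance $L\varepsilon+\sqrt{(2d)^L/n}$ of $N^*$.*

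Both theorems are proved in Appendix F. If a clean window exists, error $\delta$ is attained from $(2d)^L/\delta^2$ samples, whatever the distortion elsewhere. Since $\mathbb R^d$ is always a window, the bias in Theorem 1 is also never more than a constant times the total distorted mass.

### 6.2 Necessity of the Assumptions

The rate $n^{-1/2}$ cannot be improved even when $Q=0$. The exponent $L$ must grow at least linearly in $k$, because truncation by one polynomial of degree $k$ already requires $d^{\Omega(k)}$ samples (Vári-Kakas and Wiedmer, 2026, Theorem 1.5). The mass threshold is also sharp.

**Proposition 4.** *Let $d\ge2$ and $m\ge1$, and fix either sign. There are $c_m>0$ and instances of (1) in which some $V\in\mathcal S_2$ has $Q(V)=0$, $P(V)=1/(m+1)$ and $N^*(V)\ge c_m$, with the following property. For every $n$, every estimator returning $m$ Gaussians has, on one of these instances, error at least $c_m$ with probability at least $1/(m+1)$.*

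*Proof.* Let $N_0,\dots,N_m$ have identity covariance and means equally spaced on a unit circle. Put $P=w\max_jN_j$ if $\varsigma=+1$, and $P=w\min_jN_j$ if $\varsigma=-1$, where $w$ normalizes $P$.

The set $V_j$ on which $N_j$ alone attains the extremum is an intersection of at most two open halfspaces. By symmetry, $P(V_j)=1/(m+1)$. For each $j$, the same $P$ satisfies (1) with $N^*=N_j$ and $Q(V_j)=0$.

Choose $c_m$ below $N_j(V_j)$ and below half of every distance $d_{\rm TV}(N_i,N_j)$, $i\ne j$. Any list of $m$ Gaussians misses some $N_j$ by at least $c_m$. Averaging over $j$ completes the proof. ∎

The common sign in (1) is needed for efficient computation. A statistical query (SQ) algorithm observes only expectations of $[-1,1]$-valued functions, up to a tolerance. After initialization, our estimator uses the data only through such averages.

**Proposition 5.** *Suppose that $P$ is only assumed to equal $N^*$ on an unknown halfspace of mass at least $0.8$. No SQ algorithm estimates $N^*$ to error $\delta$ with $\mathrm{poly}(d/\delta)$ queries of tolerance $1/\mathrm{poly}(d/\delta)$.*

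*Proof.* Fix an integer $r$, and let $\varphi$ be the standard normal density. For each $b>0$, there is a unique polynomial $\psi_b$ of degree at most $r$ such that

$$
q_b(z)=\varphi(z-b)+\psi_b(z)\mathbf 1_{[2,3]}(z)
$$

has the same moments as $\varphi$ in degrees $0,\dots,r$. Indeed, the moment matrix of $[2,3]$ is invertible. As $b\to0$, we have $\psi_b\to0$ uniformly on $[2,3]$. So for some $b=b(r)\le0.1$, the function $q_b$ is a density with $\chi^2(q_b,\varphi)\le1$.

Let $P_v$ have law $q_b$ along a unit vector $v$ and an independent standard Gaussian law on $v^\perp$. It equals $\mathcal N(bv,I)$ on $\{v^\top x<1\}$. An estimator with error $b/10$ distinguishes every $P_v$ from $\gamma$.

When $r$ moments match and the $\chi^2$ divergence is at most one, this distinction requires $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(r)}$ for large $d$ (Diakonikolas et al., 2017; Diakonikolas and Kane, 2023, Chapter 8). Since $r$ is arbitrary and $b$ does not depend on $d$, the claim follows. ∎

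## 7. Computation of the Weight Function

We count real arithmetic, elementary functions and Gaussian draws at unit cost. The initialization calls an algorithm of Ivkov and Kothari (2022), whose cost is also polynomial in the bit lengths of its input and of the true covariance.

**Lemma 3.** *Under (3), a polynomial satisfying (5) can be found with $M(Kd)^{O(D)}$ operations and oracle calls of tolerance $(Kd)^{-O(D)}$.*

*Proof.* By the three-term recurrence, each orthonormal Hermite polynomial of degree at most $D$ is bounded by $(1+|x|)^D$. Hence $\|\chi\phi\|_\infty\le W\|\phi\|_2$ on $\mathcal P_D$, with $W=(Kd)^{O(D)}$.

By (7), $\nabla J$ is Lipschitz with constant $S=MW^2+K+1$. The oracle provides a vector $v$ with $\|v-\nabla J(s)\|_2\le1/4$. Start at $s=0$, and replace $s$ by $s-v/S$ while $\|v\|_2\ge1$. Each step decreases $J$ by at least

$$
\frac1S\Big(\frac{\|v\|_2^2}2-\frac{\|v\|_2}4\Big)\ge\frac1{4S}.
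$$

By (6), $J$ stays in $[-K/2,K/2]$. The iteration therefore stops within $4KS$ steps, at a point satisfying (5). ∎

On inputs that do not satisfy (3), we stop after the same number of steps. A single sample can answer all the oracle calls, including adaptive ones.

**Lemma 4.** *Let $P_n$ be the empirical distribution. With probability at least $1-\alpha/3$, every $D$-simple $\phi$ satisfies*

$$
\Big|\int\phi\,d(P_n-P)\Big|\le C_\alpha(d+1)^Dn^{-1/2}\|\phi\|_\infty ,
$$

*and one simulated sample of size $n$ gives the same accuracy for $\int\phi\,dN$, for every Gaussian $N$.*

*Proof.* The sets $\{\phi>z\}$ are Boolean combinations of a bounded number of polynomial inequalities of degree at most $2D$. They form a class of VC dimension $O((d+1)^{2D})$. Apply the VC inequality (Devroye and Lugosi, 2001) and integrate over $z$. The class is affine invariant, so affine images of one standard Gaussian sample serve all $N$. ∎

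## 8. Conclusions and Future Works

An unknown clean window suffices to estimate a high-dimensional Gaussian at the parametric rate in polynomial time. The window must hold a majority of the data if a single answer is required. The result is theoretical: our exponents are large, and we have not implemented the estimator. Several questions remain.

- Can $L$ be reduced to $O(k)$ for fixed $m$ and $\alpha$?
- Can outliers and losses be handled together when the regions where each occurs also have bounded complexity? The sign pattern in Proposition 5 is not assumed to have bounded complexity.
- Does the result extend to other unnormalized models? Our proof relies on the Gaussian noise operator.

## Appendix A. Gaussian Tools

We use four published results. In the first three, $u\ne0$ is a polynomial of degree at most $k$.

- **Hypercontractivity.** $\|u\|_q\le(q-1)^{k/2}\|u\|_2$ for $q\ge2$.
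- **Anti-concentration** (Carbery and Wright, 2001). $\gamma(|u|\le z\|u\|_2)\le Ckz^{1/k}$.
- **Growth of derivatives** (Kelley and Meka, 2022, Lemma 1.6). Outside a set of $\gamma$-measure $b$, we have $\|\nabla^ju(x)\|\le(Ck^3/b)\|\nabla^{j-1}u(x)\|$ for all $1\le j\le k$. Here $\|\nabla^ju\|^2$ is the sum of the squared partial derivatives of order $j$.
- **Complex noise** (Weissler, 1979; Epperson, 1989). Multiplying the Hermite component of degree $j$ by $z^j$ is a contraction of complex $L^{16}(\gamma)$ whenever $\big|\arg\frac{1-z}{1+z}\big|\le\arccos\frac78$.

**Lemma A.1.** *There is an absolute $c_0>0$ such that the following hold for Gaussians $N,N'$ and quadratics $R,S$.*

*(a) If $|R|\le z$ on a set of $N$-measure at least $b$, then $\|R\|_N\le Cz/b^2$.*

*(b) If $\|R\|_N\le c_0$, then $\|e^R-1\|_N\le2\|R\|_N$, and $e^RN=w'N'$ is a scaled Gaussian. Both $|w'-1|$ and $d_{\rm TV}(N,N')$ are at most $2\|R\|_N$. Moreover, $\frac12\|S\|_N\le\|S\|_{N'}\le2\|S\|_N$.*

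*(c) If $d_{\rm TV}(N,N')\le1-b$, then $\|\log(N'/N)\|_N\le C_b$ and $\|S\|_{N'}\le C_b\|S\|_N$.*

*Proof.* Part (a) is anti-concentration.

For (b), hypercontractivity gives $\|R^j\|_N/j!\le(2e\|R\|_N)^j$. Summing over $j\ge2$ proves the first bound. An integrable exponential of a quadratic is a scaled Gaussian, and the bounds on $w'$ and total variation follow from the first bound. The comparison of norms follows from

$$
\Big|\int S^2(e^R-1)\,dN\Big|\le18c_0\|S\|_N^2.
$$

For (c), the measure $\min(N,N')$ has mass at least $b$. It gives mass at most $2e^{-z}$ to $\{|\log(N'/N)|>z\}$, and at most $z^{-2}$ to $\{|S|>z\|S\|_N\}$. Choose $z$ so that both are at most $b/2$, and apply (a). ∎

The next lemma is the dual form of the decay of noise on functions without low-degree components (Mendel and Naor, 2014). Complex-analytic arguments of this kind are used by Eskenazis and Ivanisvili (2020).

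**Lemma A.2.** *For bounded $F$, there is a $\pi\in\mathcal P_D$ with $\|T_\tau F-\pi\|_{16}\le\exp(-D(\tau/2)^8)\|F\|_{16}$.*

*Proof.* By density, we may take $F$ to be a polynomial. By duality, it suffices to bound $|\langle T_\tau F,\phi\rangle|$ when $\|\phi\|_{16/15}\le1$ and $\phi$ annihilates $\mathcal P_D$.

Let $F_j$ be the Hermite components of $F$, and put $\Phi(z)=\sum_jz^j\langle F_j,\phi\rangle$. This function vanishes to order at least $D+1$ at zero. Put $y=(1-z)/(1+z)$. Since $\pi/8<\arccos(7/8)$, we have $|\Phi|\le\|F\|_{16}$ on the lens $|\arg y|<\pi/8$.

The map $z\mapsto(1-y^4)/(1+y^4)$ takes this lens conformally onto the unit disc and fixes zero. At $z=\rho$ we have $\tau^2/4\le y<1$. The Schwarz lemma gives $|\Phi(\rho)|\le(1-y^4)^{D}\|F\|_{16}$, which proves the claim. ∎

The following consequence of the growth of derivatives is essentially due to Kelley and Meka (2022).

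**Lemma A.3.** *Let $u\in\mathcal P_k$ with $\|u\|_2=1$. Let $b\in(0,1)$ and $\tau\le c'b^2/k^6$, for a small absolute $c'>0$. Put $v=T_\tau u$. On a set $\Omega$ of measure at least $1-b$,*

$$
|v(y)|\ge(c'b/k)^k,\qquad
\Big(\mathbb E\Big|\frac{u(\rho y+\tau Z)}{v(y)}-1\Big|^{64}\Big)^{1/64}\le\sqrt\tau .
$$

*Proof.* Since $\|v\|_2\ge2^{-k}$, anti-concentration gives the first bound outside a set of measure $b/2$.

Expand $u(\rho y+\tau Z)$ in Hermite polynomials of $Z$. The constant term is $v(y)$. By Gaussian integration by parts, the component of degree $j$ has $L^2$ norm at most $(\tau/\rho)^j\|\nabla^jv(y)\|$. Outside another set of measure $b/2$, we have $\|\nabla^jv(y)\|\le(Ck^3/b)^j|v(y)|$ for all $j$. Hypercontractivity then bounds the second quantity by $\sum_{j\ge1}(C'\tau k^3/b)^j\le\sqrt\tau$. ∎

## Appendix B. Proof of Lemma 1

**One inequality.** Let $V=\{u>0\}$. We may assume $\|u\|_2=1$. Put $z=\zeta/27$, and apply Lemma A.3 with $b=z^8$ and $\tau=c'b^2/k^6$. Define $F=v^{-1/2}$ on $\Omega\cap\{v>0\}$, and $F=0$ elsewhere.

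For a $\tau$-pair $(X,Y)$, put

$$
E=\sqrt{|u(X)|}\,F(Y)-\mathbf 1_V(X).
$$

If $Y\notin\Omega$, then $|E|\le1$. If $Y\in\Omega$, checking the possible signs of $u(X)$ and $v(Y)$ gives $|E|\le|u(X)/v(Y)-1|$. Conditioning on $X$ and using Jensen's inequality,

$$
\big\|\sqrt{|u|}\,T_\tau F-\mathbf 1_V\big\|_8\le b^{1/8}+\sqrt\tau\le2z .
$$

We have $\|F\|_\infty\le(k/(c'b))^{k/2}$ and $\|\sqrt{|u|}\|_{16}\le7^{k/4}$. Lemma A.2 and Hölder's inequality thus give a polynomial $\pi$ of degree $\mathrm{poly}(k/\zeta)$ with $\|\sqrt{|u|}\,\pi-\mathbf 1_V\|_8\le3z$. Squaring both functions and multiplying by the sign of $u$ gives $\|u\pi^2-\mathbf 1_V\|_4\le9z$.

Set

$$
s=1-(1-u\pi^2)^2 .
$$

Then $s\le1$ everywhere, and $s\le0$ where $u\le0$. Since $\mathbf 1_V=1-(1-\mathbf 1_V)^2$, we also have $\|\mathbf 1_V-s\|_2\le9z(2+9z)\le\zeta$.

**Intersections and unions.** Suppose that $s_i\le\mathbf 1_{V_i}$ and $\|\mathbf 1_{V_i}-s_i\|_2\le\zeta^2/(4k)$ for $i=1,\dots,r$, where $r\le k$. If $V=\bigcap V_i$, put $u=\sum s_i-(r-1)$. If $V=\bigcup V_i$, put $u=\sum s_i$.

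In both cases $u\le0$ outside $V$, and $u\ge1-\sum(\mathbf 1_{V_i}-s_i)$ on $V$. By Markov's inequality, $\{u>0\}$ is a subset of $V$ that misses measure at most $\zeta^2/4$. Apply the first part to this subset with accuracy $\zeta/2$.

We use this step once for the intersections and once for their union. The resulting degree is still polynomial in $k/\zeta$. ∎

## Appendix C. Proof of Lemma 2

Put $\zeta=\eta/10$. Take $s$ from Lemma 1, and let $D_0\ge1$ be the degree bound there. If $D\ge D_0$, then

$$
\int_Vf\,d\gamma\le\int s\,d\nu+\zeta\|f\|_2\le\nu(V)+\zeta\|f\|_2 .
$$

Set $\tau=\zeta/(2D_0)$. Then $\|s-T_\tau s\|_2\le D_0\tau^2\|s\|_2\le\zeta$, so $\|\mathbf 1_V-T_\tau\mathbf 1_V\|_2\le3\zeta$. Since $T_\tau$ is self-adjoint,

$$
\int_VT_\tau f\,d\gamma\le\nu(V)+4\zeta\|f\|_2 . \tag{9}
$$

It remains to control the negative part of $T_\tau f$. Let $E=V\cap\{T_\tau f<0\}$, $\phi=T_\tau\mathbf 1_E$ and $\psi=\sqrt\phi$. Put $\tau'=\tau\zeta^2/8$ and $\rho'=\sqrt{1-\tau'^2}$. Then

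$$
\|\phi-T_{\tau'}\phi\|_2\le\sup_j\rho^j(1-\rho'^j)\le\frac{1-\rho'}{1-\rho}\le\frac{2\tau'^2}{\tau^2}.
$$

For a $\tau'$-pair $(X,Y)$, it follows that

$$
\|\psi-T_{\tau'}\psi\|_4^4\le\mathbb E|\psi(X)-\psi(Y)|^4\le\mathbb E|\phi(X)-\phi(Y)|^2
=2\langle\phi,\phi-T_{\tau'}\phi\rangle\le(\zeta/2)^4 .
$$

Lemma A.2 now gives a polynomial $\pi$ of degree $\mathrm{poly}(k/\eta)$ with $\|\pi-\psi\|_4\le\zeta$. Hence $\|\pi^2-\phi\|_2\le3\zeta$.

Choose $D$ to be at least twice this degree bound, and large enough that $\rho^D\le\eta$. Then $\int\pi^2f\,d\gamma=\int\pi^2\,d\nu\ge0$, so

$$
\int_V(T_\tau f)_-\,d\gamma=-\int\phi f\,d\gamma\le3\zeta\|f\|_2 .
$$

Adding twice this inequality to (9) completes the proof. ∎

## Appendix D. Proof of Proposition 2

For a sufficiently small absolute $c''>0$, set

$$
t=\frac{c''\beta}{B^2k^{10}},\quad \theta=t^8,\quad \kappa=\frac\theta{10},\quad K=\frac{80B}\theta,\quad \eta=\Big(\frac\theta{20BK}\Big)^2 .
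$$

Take $\tau$ and $D$ from Lemma 2. Compute $g$ by Lemma 3, and let $f$ be the function in Proposition 1.

**Step 1: approximation on the window.** Use the oracle to estimate the integrals of the Hermite basis of $\mathcal P_D$ against $g\sigma$. This gives a polynomial $y$ with $\|y-\Pi_D(gh+f)\|_2\le\eta$. Put $G=T_\tau y$. Since $\rho^D\le\eta$, and by Lemma 2 applied to $g\nu$,

$$
\|G-T_\tau(gh+f)\|_2\le3K\eta,\qquad \int_V|T_\tau f|\,d\gamma\le\kappa+2K\eta .
$$

Write $h_0=\Lambda(\Delta)$ on $V$. A $\tau$-pair satisfies

$$
\Pr(X\in V,\ Y\notin V)=\langle\mathbf 1_V,\mathbf 1_V-T_\tau\mathbf 1_V\rangle\le\eta,
\qquad \mathbb E|\Delta(X)-\Delta(Y)|^2\le2\tau^2B^2.
$$

Splitting according to whether $Y\in V$, we obtain

$$
\begin{aligned}
\int_V|T_\tau(gh)-h_0|\,d\gamma
&\le\mathbb E\big[\mathbf 1_{X\in V,Y\notin V}(|h(Y)|+B)\big]+\int_V|gh-h_0|\,d\gamma+B\,\mathbb E|\Delta(X)-\Delta(Y)|\\
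&\le2B\sqrt\eta+(\kappa+8B/K)+2B^2\eta .
\end{aligned}
$$

Together, these bounds give $\int_V|G-h_0|\,d\gamma\le\theta$.

Define $F(x)$ by projecting $G(x)$ onto the interval $\Lambda(I)$ and applying $\Lambda^{-1}$. Then $|F|\le B$. On $V$, the error $E=F-\Delta$ satisfies $|E|\le\min\{2B,\ B|G-h_0|\}$. Therefore

$$
\int_VE^2\,d\gamma\le2B^2t^8,\qquad \|E\|_4\le4B .
$$

**Step 2: many points lie well inside the window.** Apply Lemma A.3 to each nonzero polynomial defining $V$, with noise level $t$ and $b=1/(4Bk^2)$. For $x$ outside a set of measure $1/(4B)$, all their signs at $\sqrt{1-t^2}\,x+tZ$ are fixed, except with probability at most $k^2t^{32}\le t^{16}$. For these $x$, the value $T_t\mathbf 1_V(x)$ is within $t^{16}$ of $0$ or $1$.

Let $V_0=\{T_t\mathbf 1_{V^c}\le t^{16}\}$. We have

$$
\frac1B\le\int T_t\mathbf 1_V\,d\gamma\le\gamma(V_0)+\frac1{4B}+t^{16},
$$

so $\gamma(V_0)\ge1/(2B)$. By self-adjointness and the Cauchy–Schwarz inequality,

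$$
\int_{V_0}T_t(E^2)\,d\gamma\le\int_VE^2\,d\gamma+\|E\|_4^2\Big(\int_{V_0}T_t\mathbf 1_{V^c}\,d\gamma\Big)^{1/2}\le18B^2t^8 .
$$

Put $\omega^2=72B^3t^8$. By Markov's inequality, $V_1=\{T_t(E^2)\le\omega^2\}$ has measure at least $1/(4B)$.

**Step 3: recovering the quadratic.** Put $r=\sqrt{1-t^2}$. Gaussian integration by parts gives

$$
\nabla T_tE(x)=\frac rt\,\mathbb E[E(rx+tZ)Z],\qquad
\nabla^2T_tE(x)=\frac{r^2}{t^2}\,\mathbb E[E(rx+tZ)(ZZ^\top-I)] .
$$

For $x\in V_1$, Bessel's inequality bounds the value, gradient and Hessian of $T_tE$ by $\sqrt2\,\omega/t^2$, in Euclidean or Frobenius norm.

The same formulas apply to the known function $F$, and we evaluate them by Monte Carlo with $O(B^2d^2/\omega^2)$ draws. For $x\in V_1$, each estimate is then within $\lambda=2\omega/t^2$ of the corresponding quantity for $T_t\Delta$, with probability at least $0.9$.

Write

$$
T_t\Delta(x)=a_0+a_1^\top x+\tfrac12(x^\top Hx-\operatorname{tr}H).
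$$

Its squared norm is $a_0^2+|a_1|^2+\frac12\|H\|_F^2$. Draw independent $x_1,x_2,x_3\sim\gamma$. Using the Monte Carlo estimates, set

$$
\begin{aligned}
\widehat H&=\nabla^2T_tF(x_1),\\
\widehat a_1&=\nabla T_tF(x_2)-\widehat Hx_2,\\
\widehat a_0&=T_tF(x_3)-\widehat a_1^\top x_3-\tfrac12(x_3^\top\widehat Hx_3-\operatorname{tr}\widehat H).
\end{aligned}
$$

Condition on the earlier steps. The error inherited in the second line has mean square $\|\widehat H-H\|_F^2$. The error inherited in the third has mean square $|\widehat a_1-a_1|^2+\frac12\|\widehat H-H\|_F^2$. Each exceeds $\sqrt{8B}$ times its root mean square with probability at most $1/(8B)$.

At each step, therefore, the point lies in $V_1$, the inherited error obeys this bound, and the Monte Carlo estimate succeeds, with conditional probability at least $0.9/(8B)\ge1/(10B)$. If all three steps succeed, the resulting quadratic satisfies $\|\widehat\Delta-T_t\Delta\|_2\le CB\lambda$.

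Finally, $\|\Delta-T_t\Delta\|_2\le Bt^2$. The total error is at most $C'B^{5/2}t^2\le\beta$. All parameters are polynomially bounded in $kB/\beta$, so Lemma 3 gives the stated cost. ∎

## Appendix E. Proof of Proposition 3

Discard all candidates $p=wN$ with $w\notin[\alpha/4,4/\alpha]$. For each remaining candidate, compute a weight $g_p$ from $\sigma_{p,\delta}$, with $K=256/\alpha^2$ and $\eta=1/(2K)$. Put

$$
C_2=\frac{16(1+2K)}\alpha,\qquad \vartheta=\frac\alpha{2m},\qquad \phi_{pp'}=g_pg_{p'}\operatorname{sign}(p-p').
$$

Retain $p$ if it passes two tests:

1. $\int g_p\,dP_n\ge\frac1{m+1}+\frac\alpha2$.
2. For every $p'$, the estimate of $\int\phi_{pp'}\,d(P-p)$ has absolute value at most $2C_2\delta$.

Output a maximal subset of the retained candidates in which distinct members satisfy $\int g_pg_{p'}\,dP_n\le\vartheta$. Such a subset can be found greedily.

**Size.** Numbers $z_i\in[0,1]$ satisfy $\sum z_i-\sum_{i<j}z_iz_j\le1$, as can be checked at the vertices of the cube. If $m+1$ candidates were selected, integration against $P_n$ would give

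$$
1\ge1+\frac{(m+1)\alpha}2-\binom{m+1}2\vartheta>1,
$$

a contradiction.

**A good candidate is retained.** For small $c_1$ we have $Q(V)\le\alpha/2$. Hence $\alpha/2\le p^*(V)\le2$, and

$$
\alpha/2\le w^*\le2/\alpha . \tag{10}
$$

Let $p=wN$ satisfy $\ell(p)\le\delta$. By Lemma A.1(b), it is not discarded. In (2) we have $\nu(V)\le c_1/\alpha\le1$, so Proposition 1 gives

$$
\int g_p\,d|P-p|\le4w\delta(1+2K)\le C_2\delta, \tag{11}
$$

$$
\int_V(1-g_p)\,dP\le\frac{8w}K+|P-p|(V)\le\frac\alpha8+8w\delta\le\frac\alpha4 .
$$

Thus $p$ passes both tests.

**Some output is good.** Suppose that $p$ is not selected. Then some selected $p'$ has $\int g_pg_{p'}\,dP_n>\vartheta$. For small $c_1$, (11) gives $\int g_pg_{p'}\,dp\ge\vartheta/2$. By (11) and the second test for $p'$,

$$
\int g_pg_{p'}\,|1-p'/p|\,dp=\int\phi_{pp'}\,d(p-p')\le4C_2\delta .
$$

By Markov's inequality, $|1-p'/p|\le16C_2\delta/\vartheta\le1/2$ on a set of $p$-mass at least $\vartheta/4$. This set has $N$-measure at least $\alpha\vartheta/16$.

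The function $\log(p'/p)$ is quadratic, so Lemma A.1(a) gives $\|\log(p'/p)\|_N\le C_{m,\alpha}\delta$. Lemma A.1(b) and the triangle inequality give $\ell(p')\le C_1\delta$. ∎

## Appendix F. Proofs of Theorems 1 and 2

In this appendix, constants depend only on $(m,\alpha)$. Fix a window $V$ with $Q(V)\le\varepsilon$. Put

$$
\delta_0=\min\{c_0/13,\ c_1,\ \alpha/4\},\qquad \delta_j=2^{-j}\delta_0,\qquad \delta_{\min}=(2d)^{L_1}/\sqrt n,
$$

where $L_1=C_{m,\alpha}\,\mathrm{poly}(k)$ is sufficiently large. Let $j^*$ be the largest $j$ such that $\delta_j\ge\max\{L_1\varepsilon,\delta_{\min}\}$. If there is no such $j$, the claimed bounds exceed one for a suitable $L$. Otherwise $\varepsilon\le\alpha/2$, so (10) holds.

We construct lists $\mathcal L_j$ of size at most $m$. We show that, for $j\le j^*$, the list $\mathcal L_j$ contains a candidate with $\ell(p)\le\delta_j$.

**A coarse Gaussian.** Theorem 1.4 of Ivkov and Kothari (2022) states the following. Take a Gaussian sample of size $d^{\mathrm{poly}(1/b)}$, and replace all but a fraction $b$ of its points adversarially. In time $d^{\mathrm{poly}(1/b)}$, one can compute $2^{\mathrm{poly}(1/b)}$ Gaussians. With probability at least $0.99$, one of them is within total variation distance $1-\exp(-\mathrm{poly}(1/b))$ of the original.

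The measure $\min(P,p^*)$ has mass at least $P(V)-Q(V)\ge\alpha/2$. By (10), $\min(P,N^*)$ has mass at least $\alpha^2/4$. Couple each observation with a draw from $N^*$ so that they agree with at least this probability. A batch of $(2d)^{C_\alpha}$ observations then satisfies the hypothesis above, with $b=\alpha^2/8$, with high probability.

Repeat on a constant number of batches and discard degenerate outputs. With probability at least $1-\alpha/3$, the resulting list contains a Gaussian $N_0$ with $d_{\rm TV}(N_0,N^*)\le1-c_\alpha$.

**The first list.** Choose coordinates with $N_0=\gamma$, and put $\Delta=\log(p^*/N_0)$. By Lemma A.1(c) and (10), both $\|\Delta\|_2$ and $\|\Delta\|_{N^*}$ are bounded by constants. Choose a constant $b$ with $N^*(|\Delta|\ge b)\le\alpha/2$, and set

$$
V'=V\cap\{b^2-\Delta^2>0\}\in\mathcal S_{k+3}.
$$

Then $\gamma(V')\ge e^{-b}p^*(V')\ge e^{-b}\alpha^2/4$. Apply Proposition 2 to $V'$ with

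$$
\sigma=e^{-b}P,\qquad h\gamma=e^{-b}\mathbf 1_{V'}\min(P,p^*),\qquad \Lambda(z)=e^{z-b},\qquad I=[-b,b].
$$

Here $0\le h\le1$ and $\nu=\sigma-h\gamma\ge0$. The last expression in (8) equals $e^{-b}Q(V')$, which is at most $\kappa$ for large $L_1$. Thus (8) holds with a constant $B$.

By Lemma A.1(c), a sufficiently small constant $\beta$ makes a successful run satisfy $\ell(N_0e^{\widehat\Delta})\le\delta_0/C_1$. Perform $C\log n$ runs for each coarse Gaussian and discard nonintegrable outputs. Proposition 3, at level $\delta_0/C_1$, gives $\mathcal L_0$.

**Halving the error.** Let $j<j^*$, and let $p=wN\in\mathcal L_j$ satisfy $\ell(p)\le\delta_j$. Use (2) with $\delta=\delta_j$. Put $b=4/\sqrt\alpha$ and $V'=V\cap\{b^2-\Delta^2>0\}$. Since $\|\Delta\|_2\le2$,

$$
\gamma(V')\ge\alpha-2\delta_j-\alpha/4\ge\alpha/4 .
$$

We have $h=\Lambda(\Delta)$ for $\Lambda(z)=\varsigma(e^{\delta_jz}-1)/(4\delta_j)$. Also,

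$$
\nu(V')\le\frac{\varepsilon}{\alpha\delta_j}\le\frac1{\alpha L_1}\le\kappa.
$$

Thus Proposition 2 applies with $I=[-b,b]$, $\beta=1/(4C_1)$ and a constant $B$ independent of $j$. A successful run has $\|\widehat\Delta\|_2\le3$ and

$$
\ell\big(pe^{\delta_j\widehat\Delta}\big)\le2\delta_j\beta=\delta_{j+1}/C_1 .
$$

Perform $C\log n$ runs for every member of $\mathcal L_j$, and discard outputs with $\|\widehat\Delta\|_2>3$. The remaining candidates are scaled Gaussians by Lemma A.1(b). Proposition 3, at level $\delta_{j+1}/C_1$, gives $\mathcal L_{j+1}$.

**Samples, probability and time.** All degrees used are at most $C_{m,\alpha}\mathrm{poly}(k)$, independently of $j$. Let $D$ be the largest. On the event of Lemma 4, the oracles in round $j$ have tolerance $C(d+1)^D/(\delta_j\sqrt n)$. For large $L_1$, this meets every requirement whenever $\delta_j\ge\delta_{\min}$.

There are $O(\log n)$ rounds, and each run succeeds with constant probability using fresh randomness. The repetitions therefore succeed in all rounds up to $j^*$ with probability at least $1-\alpha/3$. Together with the initialization and Lemma 4, the failure probability is at most $\alpha$.

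In each round we may take $M=C/\delta_j\le C\sqrt n$. For $n\ge(2d)^L$ and sufficiently large $L$, the total cost is polynomial in $n$.

**Theorem 2.** Return the normalized members of $\mathcal L_{j^*}$. By Lemma A.1(b), one has total variation error at most

$$
2\delta_{j^*}\le4\max\{L_1\varepsilon,\delta_{\min}\}.
$$

Taking $L$ to be a sufficiently large multiple of $L_1$ proves the theorem.

**Theorem 1.** Here $m=1$. The construction does not use $\varepsilon$, so we continue while $\delta_j\ge\delta_{\min}$ and return the normalized member of the last nonempty list. If every list is empty, we return any Gaussian.

For the analysis, choose a window with $\varepsilon=Q(V)\le\inf_{V}Q(V)+n^{-1/2}$. Write $\mathcal L_j=\{p_j\}$ and $p_j=w_jN_j$. By construction,

$$
\|\log(p_{j+1}/p_j)\|_{N_j}\le3\delta_j
$$

in every round, including those after $j^*$. As long as $\ell(p_j)\le c_0$, Lemma A.1(b) gives $\ell(p_{j+1})\le\ell(p_j)+6\delta_j$. By induction, $\ell(p_j)\le13\delta_{j^*}\le c_0$ for every $j\ge j^*$ with $\mathcal L_j$ nonempty.

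The output therefore has total variation error at most $52\max\{L_1\varepsilon,\delta_{\min}\}$. Taking $L$ to be a sufficiently large multiple of $L_1$ completes the proof. ∎

## References

- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- J. A. Cuesta-Albertos, C. Matrán and A. Mayo-Iscar. Trimming and likelihood: robust location and dispersion estimation in the elliptical model. *Ann. Statist.*, 2008.
- C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. *SODA*, 2018.
- I. Diakonikolas and D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.
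- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- B. Efron. Size, power and false discovery rates. *Ann. Statist.*, 2007.
- J. Epperson. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.*, 1989.
- A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields*, 2020.
- M. Ivkov and P. Kothari. List-decodable covariance estimation. *STOC*, 2022. arXiv:2206.10942.
- V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.
- Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. *CCC*, 2022. arXiv:2103.14134.
- V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated statistics with unknown truncation. *FOCS*, 2019.
- J. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.
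- S. Liu, T. Kanamori and D. Williams. Estimating density models with truncation boundaries using score matching. *JMLR*, 2022. arXiv:1910.03834.
- M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, 2014.
- *Near-optimal independence for fooling Gaussian PTFs*. arXiv:2612.47788.
- O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- A. Vári-Kakas and M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.
- K. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
- F. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.*, 1979.
- D. Williams and S. Liu. Approximate Stein classes for truncated density estimation. *ICML*, 2023.
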